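# Exact ancillary: A classification from continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order likelihood inference conditions on contours whose tangents come from differentiating the quantile function at the maximum likelihood value. These contours are ancillary to second order in general and are exactly ancillary in location models. We ask where else they are exact. The models are analytic, with independent replicated responses, each stochastically increasing in a scalar index of the parameter. We show that exactness forces every response to come from a location family. For a scalar parameter, the only exact case other than the location model is Fisher's Normal-on-the-circle. For a vector parameter, exactness under every design forces a linear regression, as does exactness with an unknown error scale. With Normal errors and a fixed design, a closed regression surface gives exact contours if and only if it is isoparametric. This produces exact ancillaries in curved models that have no transitive transformation group, the smallest having 14 parameters. The derivation converts exact ancillarity into an algebraic identity in the empirical distribution of the fitted $p$-values.

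## 1. Introduction

Exact ancillaries are scarce, and the familiar ones come from groups. The configuration of a location-scale sample (see [14]) labels an orbit of the affine group, and the radial distance for the Normal-on-the-circle (see [15]) labels an orbit of the rotations. The accepted view is that, special cases apart, an exact ancillary complement to the maximum likelihood estimate can be constructed only for transformation models and, in a degenerate way, for full exponential models (see [2], Section 7.2, and [10]).

General theory has therefore turned to approximate ancillaries (e.g., [7, 26]). A widely used construction comes from continuity (see [9, 17]). Write each response as $y=y(u;\theta)$, where $u$ is its $p$-value, and form the array of velocity vectors
$$
V(y)=\frac{\partial y(u;\theta)}{\partial\theta}\bigg|_{(\hat u,\hat\theta)} \tag{1.1}
$$
at the maximum likelihood value $\hat\theta$ and the fitted $p$-values $\hat u$. Fraser, Fraser and Staicu [16] obtain second order ancillary contours with these tangents, although the Frobenius conditions may fail. They recover the classical ancillary for groups that act coordinatewise, and they remark that exact ancillaries appear to be confined to models of location type and their simple variants. We examine that remark for the contours tangent to (1.1). It is true under broad conditions, but it has a family of exceptions that no group explains.

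Consider $N$ cells, each observed $n$ times, with all responses $y_{ij}$ independent. The parameter ranges over a connected analytic manifold $\Theta$ of dimension $p$. A *contour path* is a continuously differentiable path of data points whose tangent lies in the span of $V(y)$, and along which $\hat\theta$ is unique and continuously differentiable, with positive definite observed information. We call the model *exact* if, for infinitely many $n$, there is a Borel statistic $a(y)$ such that:

- **(E1)** $a$ is constant on contour paths;
- **(E2)** $(\hat\theta,a)$ is one-to-one on the data points where $\hat\theta$ is unique;
- **(E3)** the distribution of $a$ is free of $\theta$.

In an *index model*, cell $j$ has distribution function $F_j\{y;\eta_j(\theta)\}$. Here $F_j(y;\eta)$ is analytic, $\eta$ ranges over an interval and $\partial F_j/\partial\eta<0$. Each $\eta_j$ is nonconstant, and $\eta=(\eta_1,\ldots,\eta_N)$ is an analytic embedding. This covers sampling from a stochastically ordered one-parameter family, nonlinear regression, and generalized linear and nonlinear models with continuous response and known dispersion. No exponential form is assumed. The term *regular* refers to the smoothness, moment and consistency conditions in Section 4.

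**Theorem 1.** *If a regular index model is exact, then every $F_j$ is a location family. That is, after increasing re-expressions of each response and each index,*
$$
y_{ij}=\eta_j(\theta)+z_{ij}, \tag{1.2}
$$
*where $z_{ij}$ has a fixed positive density $g_j$ on the real line.*

We scale each $g_j$ to have unit information for location, and write $S=\eta(\Theta)\subset\mathbb R^N$ for the regression surface. An error $z$ is *log-gamma* if $e^{\gamma z}$ has a gamma distribution for some $\gamma\ne0$. A *design* assigns positive integers $q_j$ to the cells, and cell $j$ is then observed $nq_j$ times.

A normal vector field along a curve in $S$ is *parallel* if its derivative is tangent to $S$. The surface is *isoparametric* (see [28]) if parallel transport around small loops is trivial and the principal curvatures for every parallel normal field are constant.

**Theorem 2.** *Suppose that the model (1.2) is regular and exact.*

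- **(a)** *If $p=1$, then either $S$ is part of a line, or all the errors are Normal and $S$ is part of a circle.*
- **(b)** *If the model is regular and exact under every design, then $S$ is an open part of an affine subspace.*
- **(c)** *If no error is Normal or log-gamma, then $S$ is an open part of an affine subspace.*
- **(d)** *If all the errors are Normal, then $S$ is isoparametric.*

*Conversely, (E1)–(E3) can be met for every $n$ if $S$ is an affine subspace, or if the errors are Normal and $S$ is closed and isoparametric.*

The exceptions disappear when the error scale is unknown.

**Theorem 3.** *If the model $y_{ij}=\eta_j(\theta)+\sigma z_{ij}$, with $\sigma>0$ unknown and errors supported on the real line, is regular and exact, then $S$ is an open part of an affine subspace. Every affine subspace gives an exact model.*

**Corollary.** *Consider (1.2) with Normal errors and closed $S$. For $p\le13$, every exact model is a transformation model. For each $p\ge14$, there is an exact model that is not a transformation model.*

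The closest statistical characterizations concern other properties. Lindley [19] showed that a scalar fiducial distribution is a posterior only for a location model. The scalar exponential models with an exact saddlepoint density are determined in [3, 8], and the $p^*$ formula is known to be exact for transformation models (see [1]). In geometry, overdetermined heat equations are known to lead to spheres and isoparametric hypersurfaces (see [20, 25]), and our converse for Normal errors uses the same mechanism. The structure theory of isoparametric surfaces is quoted, not reproved. The cases that Theorems 1–3 leave open are listed in Section 6.

Section 2 illustrates the argument for a plane curve, and Section 3 gives examples. Section 4 describes the contours as a flow of empirical distributions. Section 5 contains the proofs, and Section 6 some discussion.

## 2. Normal-on-the-curve

Let $\bar y$ be Normal on the plane with variance matrix $I/n$ and mean $\eta(\theta)$, where $\theta$ is arc length on a curve with unit normal $e(\theta)$ and curvature $\kappa(\theta)$. Near the curve,
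$$
\bar y=\eta(\hat\theta)+a\,e(\hat\theta),
$$
where $a$ is the signed distance. The velocity (1.1) is $\eta'(\hat\theta)$, so the contours are the parallel curves on which $a$ is constant. The density of $(\hat\theta,a)$ at $(t,a)$ is
$$
\frac n{2\pi}\exp\{-n|\eta(t)+ae(t)-\eta(\theta)|^2/2\}\,\{1-a\kappa(t)\}.
$$
Laplace integration along a contour gives
$$
(n/2\pi)^{1/2}e^{-na^2/2}\,\{1-a\kappa(\theta)\}^{1/2}\{1+O(n^{-1})\}. \tag{2.1}
$$
The exponential factor is free of $\theta$ for every curve. The next factor is free of $\theta$ only when the curvature is constant, which leaves the line and the circle.

The general argument follows this pattern. We hold the departure from the model fixed as $n$ grows, so that we work with large deviations. The exponential factor is again constant along contours, and the next factor gives a condition that is rational in the departure. For a general model, the departure is the whole empirical distribution of the fitted $p$-values. The freedom to vary that distribution makes the condition very restrictive.

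## 3. Some examples

**Example 1 (Gamma shape).** Consider a sample from the gamma distribution with known scale and unknown shape. This is a full exponential model, and successive conditional distribution functions, given the sufficient statistic, supply an exact ancillary complement. It is not a location family in any re-expression (see [19]). By Theorem 1, no exact ancillary complement has the tangents (1.1) once $n$ is large.

**Example 2 (The Nile).** Take two exponential variables with means $e^{\eta_1(\theta)}$ and $e^{\eta_2(\theta)}$. On the logarithmic scale, this is (1.2) with log-gamma errors. Fisher's problem of the Nile (see [18]) has $\eta_1+\eta_2=0$, a line, and continuity gives his ancillary. By Theorem 2(a), no curved relation between $\eta_1$ and $\eta_2$ gives an exact model.

**Example 3 (Normal-on-the-helix).** Let $\eta(\theta)=(\rho\cos\theta,\rho\sin\theta,b\theta)$, with $\rho,b>0$ and Normal errors. Screw motions act transitively on the model, and their orbits give an exact ancillary. The orbit through $\bar y$ has tangent $(-\bar y_2,\bar y_1,b)$, whereas (1.1) gives $(-\rho\sin\hat\theta,\rho\cos\hat\theta,b)$. By Theorem 2(a), the contours from continuity are not exact. Thus the restriction to coordinatewise group actions in Example 4 of [16] cannot simply be removed.

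**Example 4 (Known eigenvalues).** Let the mean be a symmetric matrix with known distinct eigenvalues and unknown eigenvectors. Let the error be standard Normal for the trace inner product. The surface is isoparametric, and continuity gives the eigenvalues of $\bar y$ as an exact ancillary. Spheres, cylinders and products of spheres are simpler cases.

**Example 5 (An exact ancillary without a group).** Write a point of $\mathbb R^{16}$ as $y=(x,\tilde x)$, where $x$ and $\tilde x$ are pairs of quaternions. With $\mathbf i$ and $\mathbf j$ acting by left multiplication, put
$$
G(y)=(|x|^2-|\tilde x|^2)^2+4\{(x\cdot\tilde x)^2+(x\cdot\mathbf i\tilde x)^2+(x\cdot\mathbf j\tilde x)^2\}.
$$
Then $\Delta G=32|y|^2$ and $|\nabla G|^2=16|y|^2G$. For $0<c<1$, the set
$$
S=\{\eta:|\eta|=1,\ G(\eta)=c\}
$$
is an isoparametric surface of dimension 14 on which no group of rigid motions is transitive (see [13, 22]).

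Let $\bar y$ be Normal with mean on $S$ and variance matrix $I/n$. By step (4b) below, the pair $\{|\bar y|^2,G(\bar y)\}$ is exactly ancillary for every $n$, and together with $\hat\theta$ it recovers $\bar y$. On a regular contour, the conditional density with respect to surface area is proportional to $\exp(n\bar y\cdot\eta)$, just as for the circle. Step (4c) shows that no group of sample space transformations, linear or not, acts transitively on this model.

## 4. An asymptotic flow

This section and step 1 of Section 5 apply to arbitrary cell densities $f_j(y;\theta)$, not only to index models. Let $\ell(\theta;y)$ be the log density of one response, with subscripts denoting derivatives, and let $v_\alpha=\partial y(u;\theta)/\partial\theta_\alpha$. The model is *regular* if the following hold.

**(R1)** Each $f_j$ is positive and real analytic in $(y,\theta)$, with $y$ in a fixed open interval. Its distribution function can be differentiated in $\theta$ under the integral sign. In each cell, the score has mean zero and variance equal to the expected observed information. The total information $i(\theta)$ is positive definite.

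**(R2)** Each parameter value has a neighbourhood and a constant $c>0$ such that $E_\theta\exp\{c|g(\theta';y)|\}$ is bounded for $\theta,\theta'$ in that neighbourhood, where $g$ is any of $\ell_\alpha$, $\ell_{\alpha\beta}$ and $v_\alpha\ell_{\beta y}$.

**(R3)** For each compact set of parameter values and each $\delta>0$, there is an $\varepsilon>0$ with two properties for $\theta$ in that set. First, for large $n$, the estimate $\hat\theta$ exists, is unique and is within $\delta$ of $\theta$, except with probability at most $e^{-\varepsilon n}$. Second, suppose that a sequence of samples stays in a compact set and has empirical distributions converging to a limit whose Kullback–Leibler divergence from the model at $\theta$ is less than $\varepsilon$. Then eventually the likelihood attains its maximum, and does so only within $\delta$ of $\theta$.

Condition (R3) is consistency in large deviation form. For Normal regression it is immediate, since $\eta(\hat\theta)$ is the point of $S$ nearest to $\bar y$.

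We use the $p$-value $u$ as the reference variable, and $\partial_\alpha$ now denotes differentiation in $\theta_\alpha$ at fixed $u$. In each cell, let $s_\alpha(u;\theta)$ be the score, and put
$$
w_\alpha=fv_\alpha=-\int_0^us_\alpha\,du,\qquad X_\alpha=w_\alpha\frac{\partial}{\partial u}.
$$
By (R2) and Jensen's inequality, locally uniformly in $\theta$,
$$
|w_\alpha|\le Cu\log(1/u)\quad\text{near }u=0, \tag{4.1}
$$
and similarly near $u=1$.

For measures $Q=(Q_1,\ldots,Q_N)$ on $(0,1)$ and functions $g=(g_1,\ldots,g_N)$, write $Q[g]=\sum_jQ_j[g_j]$. Define the $p\times p$ arrays
$$
K_{\alpha\beta}=Q[X_\alpha s_\beta],\qquad M_{\alpha\beta}=Q[\partial_\alpha s_\beta],\qquad J=K-M. \tag{4.2}
$$
If $Q$ records the empirical distributions of the $p$-values, then $Q[s]=0$ is the likelihood equation and $nJ$ is the observed information.

At the uniform distributions $Q=\nu$, we have $J=K=i(\theta)$ and $M=0$. For $K$, this follows by integration by parts. The boundary term $w_\alpha s_\beta$ has a limit at each end, and by (4.1) a nonzero limit would make $s_\beta$ nonintegrable.

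The operators act on functions of averages through the chain rule, with $X_\alpha Q[g]=Q[X_\alpha g]$ and $\partial_\alpha Q[g]=Q[\partial_\alpha g]$. For a sample, $X_\alpha$ moves all the $p$-values at once. Summing over repeated Greek indices, put
$$
U_\gamma=\partial_\gamma-(MK^{-1})_{\gamma\alpha}X_\alpha. \tag{4.3}
$$
These vector fields have three properties.

First, $U_\gamma Q[s]=0$ identically, so they preserve the likelihood equation. Both $\partial_\alpha$ and $X_\alpha$ move the data with velocity $v_\alpha$. Hence the integral curves of $U$ are contour paths for as long as $\theta$ is the unique, nondegenerate maximum likelihood value.

Second, consider the measure $\Lambda=\delta(Q[s])\,du\,d\theta$ on the solutions of the likelihood equation, where $\delta$ is the Dirac function. Since $\partial w_\alpha/\partial u=-s_\alpha$, the divergence of $U_\gamma$ for $du\,d\theta$ is
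$$
n(MK^{-1})_{\gamma\alpha}Q[s_\alpha]-X_\alpha(MK^{-1})_{\gamma\alpha}.
$$
As $U_\gamma$ preserves $Q[s]$, it follows that
$$
\operatorname{div}_\Lambda U_\gamma=-X_\alpha(MK^{-1})_{\gamma\alpha}. \tag{4.4}
$$
This expression does not involve $n$.

Third, let $Q$ have smooth, compactly supported densities, and let $D(Q)$ be the sum of their Kullback–Leibler divergences from $\nu$. Moving the points by $X_\alpha$ changes $D$ at the rate $-Q[\partial w_\alpha/\partial u]=Q[s_\alpha]$. Hence $D$ is constant under the flow of $U$ when $Q[s]=0$.

## 5. Verifying the classification

Step 1 derives an identity that holds in every regular exact model. Step 2 proves Theorem 1. Step 3 proves the necessary conditions in Theorems 2 and 3, and step 4 proves the converses and the Corollary.

**(1a)** *Following the contours.* Fix $\theta_0$ and local coordinates. For the functions in (R2), the entropy inequality
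$$
\lambda Q_j[g]\le D(Q)+\log\nu[e^{\lambda g}]
$$
gives $Q[g]-\nu[g]=O\{D(Q)^{1/2}\}$ for small $D(Q)$. We can therefore choose a closed ball $B$ of radius $\delta$ about $\theta_0$, and $D_0>0$, with the following properties. For $t\in B$ and $D(Q)<D_0$:

- the arrays $M$ and $K^{-1}$ are uniformly bounded;
- the function $\theta\mapsto Q[\ell\{\theta;y(u;t)\}]$ has a uniformly negative definite Hessian on the ball of radius $3\delta$.

We also take $D_0<\varepsilon$, where $\varepsilon$ is given by (R3) for the set $B$ and the radius $\delta/2$.

Let $Q$ have smooth densities supported in the interior of a compact interval $C\subset(0,1)$, with $D(Q)<D_0$ and with $Q[s]=0$ at $\theta_0$. Such a $Q$ is obtained by cutting off $\nu$ near the ends and making a small correction in the middle.

For $t\in B$, move $\theta$ along the segment from $\theta_0$ to $t$ and move the points of $C$ by (4.3). This is a locally Lipschitz differential equation for a map on $C$ in each cell. Since $D$ is conserved, $MK^{-1}$ stays bounded. By (4.1), the points then stay in a compact subset of $(0,1)$. The solution thus exists up to $t$, and it carries $Q$ to some $Q_t$. By Gronwall's inequality, the solution depends continuously on the initial measures on $C$, in the bounded Lipschitz metric and uniformly in $t$; this is the usual mean field estimate (see [11]).

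Let $\Sigma_n$ be the set of samples $x$ of $p$-values that lie in $C$, satisfy the likelihood equation at $\theta_0$, and have empirical distributions within $r_n$ of $Q$. Here $r_n\to0$ slowly. For large $n$, the flow carries $x\in\Sigma_n$ to a data point $T(t,x)$ at which $t$ is a root of the likelihood equation. The empirical distributions of its $p$-values approach $Q_t$, uniformly in $t$ and $x$.

Apply the second part of (R3) along subsequences on which $t$ converges. It shows that, for large $n$, every maximizer of the likelihood lies in the ball of radius $3\delta$, where the log likelihood is strictly concave. Hence
$$
\hat\theta\{T(t,x)\}=t,\qquad a\{T(t,x)\}=a\{T(\theta_0,x)\},
$$
the second equality coming from (E1).

**(1b)** *Localizing the ancillary.* Put $E_n=T(B\times\Sigma_n)$. By (E2), this is the event that $\hat\theta$ is unique and lies in $B$, and that $a$ lies in $a\{T(\theta_0,\Sigma_n)\}$. The last set is analytic, hence universally measurable. By (E3) and (R3),
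$$
|P_\theta(E_n)-P_{\theta_0}(E_n)|\le e^{-\varepsilon n},\qquad|\theta-\theta_0|<\delta/2.
$$

Now draw the $p$-values at $\theta_0$ from $Q$. The likelihood equation has a root tending to $\theta_0$ in probability, and the flow from that root back to $\theta_0$ moves the points by $o_p(1)$. Thus $E_n$ has probability tending to one, provided that $r_n\to0$ slowly enough. The log likelihood ratio of this sampling scheme to $P_{\theta_0}$ is $nD(Q)+o_p(n)$. Therefore $P_{\theta_0}(E_n)\ge\exp\{-nD(Q)-o(n)\}$. Since $D(Q)<\varepsilon$,
$$
P_\theta(E_n)/P_{\theta_0}(E_n)\to1 \tag{5.1}
$$
along the sample sizes at which (E1)–(E3) hold.

**(1c)** *Integrating along the contours.* At a root $t$ of the likelihood equation, the probability element is
$$
dP_\theta=e^{-nd(t,\theta)}\det J\;d\Lambda,
$$
where $nd(t,\theta)$ is the log likelihood at $t$ minus that at $\theta$. This is the usual change of variables for the density of an estimate (see [27]).

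Let $\Lambda_0=\delta(Q[s])\,du$ at $\theta_0$. In the coordinates $(t,x)$, we have $d\Lambda=\rho(t,x)\,dt\,\Lambda_0(dx)$, where $\log\rho$ is the integral of (4.4) along the segment. The functions $\rho$ and $J$ converge uniformly to the continuous functions $\rho_Q(t)$ and $J_Q(t)$ computed from the flow of $Q$. Uniformly in $x$, we also have $d(t,\theta)\ge c|t-\theta|^2$ and
$$
d(t,\theta)=(t-\theta)^TJ(t-\theta)/2+O(|t-\theta|^3).
$$
Laplace's method now gives
$$
P_\theta(E_n)=(2\pi/n)^{p/2}\Lambda_0(\Sigma_n)\big[\rho_Q(\theta)\{\det J_Q(\theta)\}^{1/2}+o(1)\big].
$$
By (5.1), $\rho_Q(\det J_Q)^{1/2}$ is constant near $\theta_0$. Differentiating at $\theta_0$, we obtain
$$
\tfrac12U_\gamma\log\det J=X_\alpha(MK^{-1})_{\gamma\alpha}. \tag{5.2}
$$

**(1d)** *An algebraic identity.* Fix $\theta$. After denominators are cleared, (5.2) is polynomial in the averages of finitely many analytic functions. Perturb the densities of $Q$ on an interval where they are positive. Linearly independent analytic functions remain independent on that interval, so the polynomial vanishes on an open subset of the affine space
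$$
Q_j[1]=1\quad(j=1,\ldots,N),\qquad Q[s]=0. \tag{5.3}
$$
It therefore vanishes on the whole space.

From now on, each $Q_j$ may be *any linear functional*, subject only to (5.3). We call $Q$ *central* if each $Q_j$ agrees with $\nu$ on the constants and on the functions that make up $s$, $K$ and $M$.

**(2a)** *Varying a single cell.* Consider an index model. For the one-parameter family $F_j$, let $s_j$ be the score and $X$ the corresponding operator. Put
$$
k_j=Xs_j,\qquad m_j=\partial s_j/\partial\eta,
$$
with the derivative taken at fixed $u$. Let $b_j$ and $W_j$ be the gradient and Hessian of $\eta_j(\theta)$. Then
$$
K=\sum_jQ_j[k_j]\,b_jb_j^T,\qquad M=\sum_j\{Q_j[m_j]\,b_jb_j^T+Q_j[s_j]\,W_j\}. \tag{5.4}
$$

Work at a point where every $b_j\ne0$, and suppose that $m_1$ is not a multiple of $s_1$. Both have mean zero, so $m_1\notin\operatorname{span}(1,s_1)$. Start from a central $Q$, choose linear coordinates in which $K=I$, and let $e=b_1/|b_1|$. Now vary $Q_1$ alone, keeping $Q_1[1]=1$ and $Q_1[s_1]=0$. This gives
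$$
K=I+(\kappa-1)ee^T,\qquad M=\mu ee^T,
$$
where $\kappa=1+|b_1|^2(Q_1[k_1]-\nu[k_1])$ and $\mu=|b_1|^2Q_1[m_1]$. The function $\mu$ is not constant, and $(\kappa,\mu)=(1,0)$ at the centre.

With the subscript $e$ denoting the direction $e$, put
$$
K_1=e^T(X_eK)e,\qquad M_1=e^T(X_eM)e,\qquad J_1=e^T(\partial_eJ)e.
$$
These are affine in $Q_1$. By (5.4), $K_1$ is $|b_1|^3Q_1[Xk_1]$ plus a constant, and $M_1$ is $|b_1|^3Q_1[Xm_1]$ plus an affine function of $\kappa$. Since $b_1$ is parallel to $e$, every other derivative entering the $e$ component of (5.2) is affine in $(\kappa,\mu)$. That component is thus
$$
\frac{J_1-(\mu/\kappa)(K_1-M_1)}{2(\kappa-\mu)}-\frac{M_1}{\kappa}+\frac{\mu K_1}{\kappa^2}=\frac{\pi(\kappa,\mu)}{\kappa}
$$
for a polynomial $\pi$. Equivalently,
$$
\kappa^2J_1+\kappa(3\mu-2\kappa)M_1+\mu(\kappa-2\mu)K_1=2\kappa(\kappa-\mu)\pi(\kappa,\mu). \tag{5.5}
$$

Add to $Q_1$ a functional that annihilates $1,s_1,k_1,m_1$. This leaves $\kappa$ and $\mu$ unchanged, and changes $J_1,M_1,K_1$ by constants $\dot J,\dot M,\dot K$. By (5.5),
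$$
\dot J+(3x-2)\dot M+x(1-2x)\dot K=0
$$
for the infinitely many values of $x=\mu/\kappa$. Hence $\dot M=0$, and so
$$
Xm_1\in\operatorname{span}(1,s_1,k_1,m_1). \tag{5.6}
$$

We also have
$$
Xk_1\in\operatorname{span}(1,s_1,k_1). \tag{5.7}
$$
If $\kappa$ is constant, then $k_1\in\operatorname{span}(1,s_1)$ and (5.7) is immediate. Otherwise, (5.5) gives $\mu^2K_1=0$ on the hyperplane $\kappa=0$. If $\mu$ vanished on that hyperplane, it would be a multiple of $\kappa$, and its central value would force $\mu\equiv0$. So $K_1$ vanishes there and is a multiple of $\kappa$, which gives (5.7).

**(2b)** *The score is an exponential polynomial.* Suppose that $m_1$ is not a multiple of $s_1$ on some interval of $\eta$, and drop the cell subscript. Stochastic ordering gives $w>0$, so we may use the coordinate $z=\int_{1/2}^udu/w$. By (4.1), it ranges over the real line. Now $X=d/dz$, which we denote by a prime. The density of $z$ is $w=e^{-\Phi}$, where $\Phi'=s$ and $\Phi\to+\infty$ at both ends.

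By (5.7), $s'$ solves a homogeneous linear equation with constant coefficients, of order at most two. A pair of nonreal exponents would prevent $\Phi$ from tending to $+\infty$ at both ends. Thus $s$ is a finite sum of terms $cz^de^{\lambda z}$ with real $\lambda$. By (5.6), the same is true of $m$.

Pass to a subinterval of $\eta$ on which the exponents and coefficients of $s$ are analytic, distinct exponents stay distinct, and each exponent and coefficient is either identically zero or never zero. As $z\to+\infty$, the leading term of $s$ has $c>0$ and $\lambda\ge0$. Hence $s$ is bounded away from zero there, and the derivative $\Phi_\eta$ at fixed $z$ is $O(zs)$.

Let $\zeta=\partial z/\partial\eta$ at fixed $u$, regarded as a function of $z$. Differentiating $1-u=\int_z^\infty e^{-\Phi}$ gives
$$
\zeta e^{-\Phi}=-\int_z^\infty\Phi_\eta e^{-\Phi},\qquad\text{and so}\qquad\zeta'=s\zeta+\Phi_\eta. \tag{5.8}
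$$
Integration by parts gives
$$
\int_z^\infty xs(x)e^{-\Phi(x)}\,dx=ze^{-\Phi(z)}+\int_z^\infty e^{-\Phi}=O\{ze^{-\Phi(z)}\}.
$$
Thus $\zeta=O(|z|)$ at $+\infty$. The same argument applies at $-\infty$.

**(2c)** *Each cell is a location family.* The chain rule gives
$$
m=\Phi_\eta'+s'\zeta. \tag{5.9}
$$
Fix $\eta$, and let $\gamma_1,\ldots,\gamma_r$ be an integer basis for the group generated by the exponents of $s$ and $m$. The ring
$$
\mathcal R=\mathbb R[z,e^{\pm\gamma_1z},\ldots,e^{\pm\gamma_rz}]
$$
is a localization of a polynomial ring, so it has unique factorization. Since $s'\not\equiv0$, (5.9) shows that $\zeta$ is a quotient of elements of $\mathcal R$.

We use a standard argument from integration in finite terms (see [24]). If an irreducible $q$ divides the reduced denominator of $\zeta$, the differential equation in (5.8) forces $q$ to divide $q'$. Then $q$ has no complex zeros. By Hadamard's theorem it is a single exponential, which is a unit, a contradiction. Hence $\zeta\in\mathcal R$.

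An element of $\mathcal R$ that is $O(|z|)$ at both ends is affine. Equations (5.8) and (5.9) then give
$$
m=\zeta''-s\zeta'=-\zeta's,
$$
a multiple of $s$. This contradicts the supposition in (2b).

It follows that $m$ is a multiple of $s$ on an interval of $\eta$. There, $w(u;\eta)=c(\eta)w_0(u)$, and by analyticity this holds for all $\eta$. Re-express $\eta$ so that $c=1$. Then $\partial F/\partial\eta=-w_0(F)$, and with $z(u)=\int du/w_0$ this integrates to $z\{F(y;\eta)\}=\psi(y)-\eta$. This proves Theorem 1.

**(3a)** *The identity for regression.* For (1.2), use the error $z$ as the reference variable. Then $X=d/dz$, $m_j=0$ and $s_j=\phi_j$, where $\phi_j=-g_j'/g_j$. Write
$$
\xi_j=Q_j[\phi_j],\qquad\kappa_j=Q_j[\phi_j'],\qquad\tau_j=Q_j[\phi_j''].
$$
The constraint $\sum\xi_jb_j=0$ says that $\xi$ is normal to $S$. The central values are $\xi_j=0$ and $\kappa_j=1$. Regarding $U$ as a column of operators, we have
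$$
K=\sum\kappa_jb_jb_j^T,\quad M=\sum\xi_jW_j,\quad U\xi_j=-\kappa_jMK^{-1}b_j,\quad U\kappa_j=-\tau_jMK^{-1}b_j.
$$
Put $h_j=b_j^TK^{-1}b_j$. The right side of (5.2) is
$$
\sum\kappa_jW_jK^{-1}b_j-\sum\tau_jh_jMK^{-1}b_j,
$$
and $U\log\det K$ is the same expression with the first sum doubled. Thus (5.2) becomes
$$
U\log\det(I-K^{-1}M)=-\sum_j\tau_jh_jMK^{-1}b_j. \tag{5.10}
$$

The functions $1,\phi_j,\phi_j'$ are linearly dependent exactly when $\phi_j'=1+\gamma_j\phi_j$ for some constant $\gamma_j$. The error is then Normal if $\gamma_j=0$, and log-gamma otherwise.

**(3b)** *Scalar parameter.* Let $\theta$ be arc length on $S$, and suppose that $S$ is not part of a line. Work on an interval where $\eta''\ne0$ and every $b_j=\eta_j'\ne0$. Put
$$
K_1=XK=\sum\tau_jb_j^3,\qquad M_1=XM=\sum\kappa_jb_j\eta_j'',\qquad M_2=\partial M=\sum\xi_j\eta_j'''.
$$
Since $\partial K=2M_1$, (5.2) reduces to
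$$
K^2M_2=3KMM_1+M(K-2M)K_1.
$$

This is a homogeneous identity among linear forms on the linear span of (5.3). The forms $K$ and $M$ are independent, because $M\not\equiv0$ and $(K,M)=(1,0)$ at the centre. Unique factorization gives $K_1=\alpha K$ and then $M_2=\tilde\alpha M$, for scalars $\alpha$ and $\tilde\alpha$. Thus $3M_1=(\tilde\alpha-\alpha)K+2\alpha M$. At the centre, $M_1=\eta'\cdot\eta''=0$, so $\tilde\alpha=\alpha$. Hence
$$
K_1=\alpha K,\qquad3M_1=2\alpha M,\qquad M_2=\alpha M. \tag{5.11}
$$
The first relation means that, for some $\beta$ and $c_j$ depending only on $\theta$,
$$
b_j^3\phi_j''-\alpha b_j^2\phi_j'-\beta b_j\phi_j=c_j,\qquad\sum c_j=0. \tag{5.12}
$$

*Suppose that some error is Normal.* Its equation in (5.12) gives $\beta=0$. If $\alpha\ne0$, then in every cell $\phi_j'=B_j+C_je^{\alpha z/b_j}$, with $c_j=-\alpha b_j^2B_j$. Integrability of $g_j$ at the end where the exponential decays requires $B_j\ge0$, and $B_j=1$ for the Normal error. This contradicts $\sum c_j=0$.

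So $\alpha=0$, and every $\phi_j$ has degree at most two. Integrability then makes every error Normal. Finally, $M_2=0$ says that $\eta'''$ is tangent to $S$. Thus $|\eta''|$ is constant and $\eta'''=-|\eta''|^2\eta'$, so $S$ is part of a circle.

*Suppose that no error is Normal.* By the second relation in (5.11), each cell with $\eta_j''\not\equiv0$ is log-gamma. For a log-gamma cell, put $x_j=\gamma_jb_j$. Then (5.12) gives
$$
x_j^2=\alpha x_j+\beta,\qquad c_j=\beta x_j/\gamma_j^2.
$$
If some cell were not log-gamma, its $b_j$ would be constant, and (5.12) would determine $\alpha$ and $\beta$ as constants. Every $x_j$ would then be constant, contrary to $\eta''\ne0$.

So all the cells are log-gamma, and the analytic functions $x_j$ comprise at most two distinct functions. If there are two, then $\beta$ is minus their product and is nonzero, so $\sum c_j=0$ fixes their ratio. In either case $\eta'$ has constant direction, a contradiction. This proves Theorem 2(a).

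**(3c)** *Linear surfaces.* The terms of (5.10) that are linear in $\xi$ give
$$
\Big\{\partial-\sum_j\kappa_jMK^{-1}b_j\frac{\partial}{\partial\xi_j}\Big\}\operatorname{tr}(K^{-1}M)=\sum_j\tau_jh_jMK^{-1}b_j, \tag{5.13}
$$
with $\kappa_j$ and $\tau_j$ evaluated at $\xi=0$. Under either (b) or (c) of Theorem 2, this holds as a rational identity in all the $\kappa_j$, with $\tau_j=\alpha_j\kappa_j+c_j$ for constants that depend only on $g_j$.

For (c), the functions $1,\phi_j,\phi_j'$ are independent, so $\kappa_j$ is free. If $\phi_j''$ is in their span, its coefficients give $\alpha_j$ and $c_j$. If it is not, we take $\tau_j=0$.

For (b), a design amounts to repeating cell $j$ a total of $q_j$ times. Using the same functional in each copy replaces a central $Q_j$ by $q_jQ_j$. This gives (5.13) with $\kappa_j=q_j$ and $\tau_j=\alpha_jq_j$. A rational identity that holds at all positive integer points holds identically.

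Now choose a set $I$ of $p$ cells whose indices $\eta_j$ form local coordinates on $S$. Then $W_j=0$ for $j\in I$, and the $\xi_l$ with $l\notin I$ are free. Set $\kappa_l=0$ for $l\notin I$, so that $K=\operatorname{diag}(\kappa_j)$ and $\partial K=0$. The terms of (5.13) that contain a $c_j$ are homogeneous of degree $-2$ in the $\kappa_j$. The remaining terms have degree $-1$, and they give
$$
\sum_{j\in I}\sum_{l\notin I}\frac{\xi_l}{\kappa_j}\big(\nabla\partial_j^2\eta_l-\alpha_j\nabla\partial_j\eta_l\big)=0.
$$
In particular, $\partial_j^3\eta_l=\alpha_j\partial_j^2\eta_l$ in every such chart.

Write $y(x)$ for $\eta_l$ as a function of $x=\eta_j$, with the other coordinates fixed. Suppose that $y''\ne0$ on an interval, where we may also take $y'\ne0$. Exchanging $j$ and $l$ gives another chart, so
$$
y'''=\alpha_jy'',\qquad\frac{d^3x}{dy^3}=\alpha_l\frac{d^2x}{dy^2}.
$$
Together these give $3y''=\alpha_jy'-\alpha_ly'^2$. Differentiating once more gives $\alpha_j=-\alpha_ly'$. As $y'$ is not constant, $\alpha_j=\alpha_l=0$, and then $y''=0$, a contradiction. Hence $\partial_j^2\eta_l=0$ in every such chart.

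As a function of two coordinates, $\eta_l$ therefore has the form
$$
\eta_l=A_0+A_1\eta_i+(A_2+A_3\eta_i)\eta_j.
$$
If $A_3\ne0$, solving for $\eta_j$ gives a function that is not affine in $\eta_i$, contrary to what was just proved. So all the second derivatives vanish, and by analyticity $S$ is an open part of an affine subspace. This proves Theorem 2(b) and (c).

**(3d)** *Normal errors.* Here $\kappa_j=1$ and $\tau_j=0$. Thus $K$ is the first fundamental form of $S$, and $K^{-1}M$ is the shape operator $A_\xi$. The derivative $U\xi$ is tangent to $S$, so the flow is parallel transport. By (5.10), $\det(I-A_\xi)$ is constant under parallel transport. Applying this to all multiples of $\xi$ shows that the principal curvatures are constant.

Next, transport a short normal vector $\xi$ around a small loop, and take the data $y_{ij}=\eta_j(\theta)+\xi_j$. This is a contour path with the same $\hat\theta$ at both ends. By (E1) and (E2), its ends coincide, so the transport is trivial. This proves Theorem 2(d).

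**(3e)** *Unknown scale.* Put $\sigma=e^\omega$, give $\omega$ the index $0$, and let $p$ be the dimension of $\theta$. In cell $j$, the scores are $s_0=z\phi_j-1$ and $s_\beta=e^{-\omega}b_{j\beta}\phi_j$ for $\beta\ge1$. Thus $M_{00}=0$ and $M_{0\beta}=-Q[s_\beta]$.

On (5.3) we therefore have $U_0=\partial_0$, and the right side of (5.2) is
$$
-\sum_{\beta\ge1}(K^{-1}K)_{\beta\beta}=-p.
$$
Also, $J=E(K_0-e^\omega M_0)E$, where $E=\operatorname{diag}(1,e^{-\omega}I)$, the array $K_0$ is free of $\omega$, and $M_0=0\oplus\sum\xi_jW_j$. Equation (5.2) now says that $\det(K_0-e^\omega M_0)$ is free of $\omega$. Hence $K_0^{-1}M_0$ is nilpotent.

The arrays $J$ and $M_0$ are symmetric, so $K_0$ is symmetric. It is positive definite near a central $Q$, and there $M_0=0$. The functions $1,\phi_j,z\phi_j-1$ are independent, since a relation would give $(z-c)\phi_j=1$, which fails at $z=c$. So $\xi$ can be any short normal vector. The second fundamental form of $S$ thus vanishes, which proves the necessary condition in Theorem 3.

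**(4a)** *Linear models are exact.* If $S$ is an affine subspace, let $a$ be the least squares residual vector. When $\sigma$ is unknown, divide it by its length if that is nonzero. This statistic is constant on contour paths and has a fixed distribution. Equivariance of the maximum likelihood value gives (E2).

**(4b)** *Isoparametric models are exact.* We use the following results of Terng (see [28] and [23], Chapter 6).

- After a rigid motion, a closed connected isoparametric surface is $S_0\times\mathbb R^k\times\{0\}$, where $S_0\subset\mathbb R^d$ is compact, is contained in no hyperplane, and lies on a sphere about the origin.
- The focal points in each normal plane of $S_0$ form the mirrors of a finite reflection group.
- The polynomials on $\mathbb R^d$ that are constant on the parallel surfaces of $S_0$ form a graded algebra $\mathcal A$, with finitely many generators $f=(f_1,\ldots,f_r)$. This algebra contains $|x|^2$, is closed under the Laplacian, and restricts on each normal plane to the full algebra of invariants of the reflection group.

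Let $x$ be the component of $\bar y$ in $\mathbb R^d$. Let $a$ consist of $f(x)$, the component of $\bar y$ orthogonal to $\mathbb R^d\times\mathbb R^k$, and the deviations $y_{ij}-\bar y_j$. These three parts are independent, and the last two have fixed distributions.

Along a contour path, the last two parts do not change. The residual $\bar y-\eta(\hat\theta)$ is normal and has a tangent derivative, so it is parallel and $f(x)$ does not change. This gives (E1).

If $\eta$ is the point of $S_0$ nearest to $x$, then $x$ lies in the normal plane at $\eta$ and $I-A_{x-\eta}$ is nonnegative definite. So $x$ lies in the closed chamber containing $\eta$. The invariants separate the points of a closed chamber, and $\hat\theta$ also determines the component of $\bar y$ in $\mathbb R^k$. This gives (E2).

For (E3), take $g\in\mathcal A$ and $c>0$, and put $t=1/(n+2c)$. Completing the square gives
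$$
E_\eta\{g(x)e^{-c|x|^2}\}=C\,(e^{t\Delta/2}g)(nt\eta),
$$
where $C$ depends on $\eta$ only through $|\eta|$. The polynomial $\eta\mapsto(e^{t\Delta/2}g)(nt\eta)$ belongs to $\mathcal A$, so the expectation is constant on $S_0$.

The functions $ge^{-c|x|^2}$ span an algebra of continuous functions on the closed set $f(\mathbb R^d)$. They vanish at infinity, separate points and have no common zero. By the Stone–Weierstrass theorem, they determine the distribution of $f(x)$, which is therefore free of $\eta$. This completes the proofs of Theorems 2 and 3.

**(4c)** *Groups.* Suppose that a bimeasurable transformation of the sample space permutes the distributions of a Normal regression model. It preserves Hellinger distances, and hence Euclidean distances between points of $S$. The induced map of $S$ is thus the restriction of a rigid motion. So the model is a transformation model exactly when a group of rigid motions is transitive on $S$, that is, when $S$ is homogeneous.

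A compact isoparametric surface is a product of irreducible ones (see [28]). An irreducible factor of codimension one is a sphere, and one of codimension at least three is homogeneous (see [29]). A factor of codimension two is an isoparametric hypersurface of a sphere. By the classification in [4, 5, 12, 21], surveyed in [6], it is homogeneous or is one of the Clifford examples of [13]. The inhomogeneous Clifford examples have dimension at least 14. Example 5, multiplied by $\mathbb R^{p-14}$, supplies an inhomogeneous surface for each $p\ge14$. This proves the Corollary.

## 6. Discussion

**(i)** *On the Frobenius conditions.* For Normal regression, step (3d) separates exactness into two requirements. The tangents (1.1) integrate to contours when normal parallel transport is locally trivial, and the contours are then ancillary when the principal curvatures are constant. Every curve and every hypersurface meets the first requirement, and very few meet the second. The surface $(\theta_1,\theta_2,\theta_1^2-\theta_2^2,2\theta_1\theta_2)$ fails even the first, since its shape operators do not commute. For that surface, no statistic satisfies (E1) and (E2), whatever its distribution.

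**(ii)** *On near exactness.* Condition (E3) entered only in step (1b), where an error $e^{-cn}$ is harmless once $D(Q)<c$. The necessary conditions therefore remain valid if the distributions of $a$ agree only to within an exponentially small total variation distance. The theorems concern the contours given by continuity. As Examples 1 and 3 show, a model can have exact ancillaries with other tangents.

**(iii)** *On the remaining cases.* For index models, the classification is complete for a scalar parameter and for exactness under every design. It is also complete for regression with an unknown scale. For one fixed design with $p\ge2$, Theorem 1 still applies, but we have not determined the surface when some errors are log-gamma or when Normal and non-Normal errors are mixed. Nor have we classified samples from a general family with several parameters, such as the beta. The identity (5.2) is a necessary condition in all these cases, and for a given model it can be checked from derivatives of the distribution function alone.
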